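\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\paradot}[1]{\par\medskip\noindent{\bf\boldmath #1.}}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\E}{{\bf E}}
\newcommand{\Km}{K\!m}
\newcommand{\leqm}{\stackrel{\times}{\leq}}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}

\title{\bf On Short Proofs of Loss Bounds\\ for Universal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A predictor that acts on a model $\xi$ in place of the true distribution $\mu$
suffers extra loss. Hutter (2007) bounded this loss by the Hellinger distance,
for every bounded loss function and any two semimeasures. I derive his bound,
with its sharp constant, by summing a single instance of the inequality of the
arithmetic and geometric means. I also give a short proof of the other main
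result proved in his paper, the instantaneous bound for Solomonoff's predictor.
Its upper half comes from a telescoping sum of squares, in a slightly stronger
form than the original.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Sequence prediction, Bayes mixture, loss bounds, Hellinger distance,
Solomonoff prior, Kolmogorov complexity, instantaneous bounds.
\end{quote}

\section{Introduction}\label{secInt}

\begin{quote}\it
``It is futile to do with more what can be done with fewer.''\par
\hfill --- {\sl William of Ockham}
\end{quote}

How much does a slightly wrong forecast cost the person who acts on it? After
$n-1$ sunrises, how much belief should be reserved for darkness on day $n$?
Hutter \cite{Hut07} answers the first question with a Hellinger loss bound, his
Eq.~(8), and the second with an instantaneous bound, his Eq.~(17). His paper has
no numbered theorems, but these are the two results that it both singles out as
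technically new and proves. I regard the loss bound as its main theorem, and
give simpler proofs of both.

Bounds on the cumulative error of Bayes mixtures go back to Solomonoff
\cite{Sol78}. For arbitrary bounded losses, Merhav and Feder \cite{MF98} obtained
regret of order $\sqrt n$. Hutter \cite{Hut03} replaced $n$ by the loss of the
informed predictor, using a reduction to two symbols and a lengthy case
analysis. Related bounds for plug-in classifiers, with other constants, were
later obtained by Foster and Krishnamurthy \cite{FK21}. The simplest earlier
proof of the Hellinger loss bound that I know is the one in \cite[App.~A]{Hut07}.

Section \ref{secBSP} states the loss bound and Section \ref{secUSP} the
instantaneous bound. Each explains the new argument and compares it with the old
one. Section \ref{secDisc} takes stock, and Appendix \ref{secApp} contains the
complete proofs.

What is new is the proof of the loss bound \eqref{lbnd}, its variant for
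\eqref{kbnd}, and the proof of the upper bound in \eqref{iMbnd}. The proofs of
\eqref{hbnd} and of the lower bound in \eqref{iMbnd} are known, and are included
to keep the paper self-contained.

\section{Bayesian Sequence Prediction}\label{secBSP}

This section fixes the decision problem and states the main result. No
independence, stationarity or computability is assumed.

\paradot{Notation}
Let $\X$ be a finite alphabet and $\epsilon$ the empty string, and write
$x_{1:n}=x_1\dots x_n$ and $x_{<n}=x_{1:n-1}$. A {\em semimeasure} is a function
$\rho:\X^*\to[0,1]$ with $\sum_{i\in\X}\rho(xi)\leq\rho(x)$ for all $x$. It is a
{\em measure} if these are equalities and $\rho(\epsilon)=1$. Put
$\rho(i|x):=\rho(xi)/\rho(x)$, read as $0$ if $\rho(x)=0$. Two semimeasures are
given, the truth $\mu$ and the model $\xi$. The observed sequence is $\omega$,
and $\E[f(\omega_{1:t})]:=\sum_{x_{1:t}}\mu(x_{1:t})f(x_{1:t})$. The squared
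Hellinger distance at time $t$ is
\[
  h_t \;:=\; \sum_{i\in\X}\Big(\sqrt{\mu(i|\omega_{<t})}-\sqrt{\xi(i|\omega_{<t})}\Big)^2 .
\]

\paradot{Bayesian decisions}
Action $y$ from an arbitrary set $\Y$ costs $\ell_{iy}\in[0,1]$ if the next
symbol is $i$. The predictor $\Lambda_\rho$ takes an action
\begin{equation}\label{ydef}
  y_t^\rho \;\in\; \arg\min_{y\in\Y}\sum_i\rho(i|\omega_{<t})\,\ell_{iy}.
\end{equation}
As in \cite{Hut07}, a minimizer is assumed to exist. Ties may be broken in any
way. The instantaneous and total losses of $\Lambda_\rho$ are
\[
  l_t^\rho \;:=\; \sum_i\mu(i|\omega_{<t})\,\ell_{iy_t^\rho}
  \qquad\mbox{and}\qquad
  L_n^\rho \;:=\; \sum_{t=1}^n\E[l_t^\rho].
\]

\paradot{The loss bound}
The main theorem \cite[Eq.~(8)]{Hut07} says that {\em for any two semimeasures
$\mu$ and $\xi$, any loss with values in $[0,1]$, and all $n$,}
\begin{equation}\label{lbnd}
  \Big(\sqrt{L_n^\xi}-\sqrt{L_n^\mu}\Big)^2
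  \;\leq\; \sum_{t=1}^n\E\Big[\Big(\sqrt{l_t^\xi}-\sqrt{l_t^\mu}\Big)^2\Big]
  \;\leq\; 2\sum_{t=1}^n\E[h_t].
\end{equation}
The factor 2 cannot be lowered. For binary alphabet and 0-1 loss, take
next-symbol probabilities $(1,0)$ under $\mu$ and $(\frac14,\frac14)$ under
$\xi$, with the tie broken wrongly. Then $l_t^\xi=1$, $l_t^\mu=0$ and
$h_t=\frac12$.

\paradot{The idea of the proof}
All the content of \eqref{lbnd} is in its second inequality. The proof in
\cite{Hut07} first modifies the loss function, by subtracting for each symbol
the smaller of the two predictors' losses. A derivative computation shows that
this widens the gap between the root losses, and the same is needed with $\xi$
in place of $\mu$. The two gaps are then added, a norm inequality is applied
twice, and the two resulting square roots are merged by a further inequality.
Without the modification this route gives 4 in place of 2.

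All these steps can be replaced by one. Bet a fraction $\eta$ of one unit of
money that $\Lambda_\xi$ will do worse than $\Lambda_\mu$, so that symbol $i$
returns
\[
  r_i \;=\; 1+\eta\,(\ell_{iy_t^\xi}-\ell_{iy_t^\mu}).
\]
By \eqref{ydef}, this bet promises no gain under $\xi$. A gain under $\mu$ must
therefore be paid for by distance between $\mu$ and $\xi$. The inequality
$2\sqrt{uv}\leq u/r_i+vr_i$ measures the price, and the best $\eta$ gives exactly
\eqref{lbnd}.

Both ingredients are familiar. The inequality underlies the variational formula
for the Hellinger distance (see \cite{NWJ10} for general divergences), and
factors like $r_i$ are the weight updates of the Prod algorithm and its version
for excess losses \cite{CMS07,GSE14}. My contribution is the observation that
together they yield \eqref{lbnd} with no loss in the constant.

\paradot{Bayes mixtures}
Now let $\mu$ be a measure. The standard entropy bound \cite{Sol78,Hut03} is
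\begin{equation}\label{hbnd}
  \sum_{t=1}^n\E[h_t] \;\leq\;
  D_n := \E\Big[\ln\frac{\mu(\omega_{1:n})}{\xi(\omega_{1:n})}\Big]
  \;\leq\; \ln w_\mu^{-1}.
\end{equation}
Its last step assumes $\xi\geq w_\mu\mu$, as holds for a Bayes mixture giving
prior weight $w_\mu>0$ to $\mu$. With \eqref{lbnd} it follows that
$\sqrt{L_n^\xi}\leq\sqrt{L_n^\mu}+\sqrt{2\ln w_\mu^{-1}}$ for all $n$.

As a by-product, the same bet can be priced directly in relative entropy. This
gives, still for a measure $\mu$,
\begin{equation}\label{kbnd}
  L_n^\xi-L_n^\mu \;\leq\; D_n+\sqrt{4L_n^\mu D_n+D_n^2}.
\end{equation}
This bound is stated in \cite[Thm.~2]{Hut03}. Its proof is deferred there,
because the available argument was long and partly numerical.

\section{Universal Sequence Prediction}\label{secUSP}

I now pass from cumulative bounds to a single prediction of Solomonoff's
predictor.

\paradot{Notation}
Let $U$ be a universal monotone Turing machine with binary input and output
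alphabet $\X$. It simulates any other monotone machine after reading a suitable
input prefix. Let $M(x)$ be the probability that the output of $U$ begins with
$x$ when the input bits are fair coin flips. Then $M$ is a lower semi-computable
semimeasure. Let $\Km(x)$ be the length of a shortest input that makes the
output begin with $x$, so that $M(x)\geq2^{-\Km(x)}$. Let $K(n)$ be the prefix
complexity of $n$. I write $f\leqm g$ if $f\leq cg$ for a constant $c$ depending
only on $\X$ and the reference machines.

Like the original proof, I use Levin's coding theorem \cite{Lev74},
\cite[Sec.~4.3]{LV97}: {\em if $P:\mathbb N\to[0,1]$ is lower semi-computable and
$\sum_nP(n)\leq1$, then there is a constant $c_P$ with $P(n)\leq c_P2^{-K(n)}$
for all $n$.}

\paradot{Instantaneous bounds}
{\em For all $n\geq1$, all $x_{1:n}\in\X^n$ and all symbols $\bar x_n\neq x_n$,}
\begin{equation}\label{iMbnd}
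  2^{-K(n)} \;\leqm\; M(\bar x_n|x_{<n})
  \;\leqm\; \frac{2^{-K(n)}}{M(x_{1:n})^2}
  \;\leq\; 2^{2\Km(x_{1:n})-K(n)}.
\end{equation}
Omitting the third expression gives \cite[Eq.~(17)]{Hut07}. Since
$\Km(1^n)=O(1)$, the belief $M(0|1^{n-1})$ in darkness on day $n$ equals
$2^{-K(n)}$ up to constant factors.

\paradot{The idea of the proof}
For the upper bound, \cite{Hut07} builds a separate distribution on $\mathbb N$
for each $x_{1:n}$, from a shortest program for that string. As the program may
stop printing, this requires time-bounded versions of $U$ and $M$, a passage to
the limit, and an estimate of the complexity of the resulting distribution.

One distribution suffices for all strings. Run $U$ twice on independent random
inputs, and let $P(n)$ be the probability that the two outputs first show
different symbols at position $n$. One way for this to happen is that the first
run prints $x_{<n}x_n$ and the second $x_{<n}\bar x_n$. So the product of these
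two probabilities is at most $P(n)\leqm2^{-K(n)}$, and a division gives the
bound.

The idea of recovering $n$ as the first disagreement of two programs is used by
Leike and Hutter \cite{LH15} for a fixed computable sequence. They need a further
lemma comparing $M$ with $2^{-\Km}$, and their constants depend on the sequence.
Drawing both programs at random removes the lemma and the dependence.

\section{Discussion}\label{secDisc}

\paradot{Critique and problems}
The introduction of \cite{Hut07} lists a third new result, the i.i.d.\ estimate
in its Eq.~(14). That estimate is announced there without proof, and I make no
claim about it. Also, \eqref{iMbnd} still carries machine-dependent constants,
and I do not claim that its exponent 2 is optimal.

\paradot{Summary}
Compared with the original proofs:
\begin{itemize}\itemsep0ex
\item[$+$] the loss bound needs no modified loss function, derivatives or norm
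  inequalities, and keeps its generality and its constant,
\item[$+$] the same bet gives the entropy bound \eqref{kbnd},
\item[$+$] the instantaneous upper bound needs no time bounds or
  string-dependent construction, and holds with $M$ in place of $2^{-\Km}$,
\item[$-$] the instantaneous lower bound was already short and is not improved.
\end{itemize}

\paradot{Conclusion}
Each upper bound rests on one auxiliary object. For the loss it is a bet on the
difference between the two predictors. For the instantaneous error it is a second
run of the universal machine.

\appendix
\section{Proofs of (\ref{lbnd}), (\ref{hbnd}), (\ref{kbnd}), and (\ref{iMbnd})}\label{secApp}

\paradot{Proof of loss bound \eqref{lbnd}}
Fix $t$ and $\omega_{<t}$. Let $\mu_i$ and $\xi_i$ be the two conditional
probabilities of symbol $i$, and let $a_i:=\ell_{iy_t^\xi}$ and
$b_i:=\ell_{iy_t^\mu}$. Put $A:=l_t^\xi=\sum_i\mu_ia_i$ and
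$B:=l_t^\mu=\sum_i\mu_ib_i$. For $0<\eta<1$ let
\[
  r_i \;:=\; 1+\eta(a_i-b_i) \;\in\; [1-\eta,\,1+\eta].
\]
By \eqref{ydef}, $A\geq B$ and $\sum_i\xi_i(1-r_i)\geq0$. Since
$2\sqrt{\mu_i\xi_i}\leq\mu_i/r_i+\xi_ir_i$,
\[
  h_t \;\geq\; \sum_i\mu_i\Big(1-\frac1{r_i}\Big)+\sum_i\xi_i(1-r_i)
  \;\geq\; \eta\sum_i\mu_i\,\frac{a_i-b_i}{r_i}
  \;\geq\; \frac{\eta}{1+\eta}\,A-\frac{\eta}{1-\eta}\,B .
\]
If $A>B>0$, choose $\eta=\frac{\sqrt A-\sqrt B}{\sqrt A+\sqrt B}$. The right side
becomes
\[
  \frac{\sqrt A-\sqrt B}{2\sqrt A}\,A-\frac{\sqrt A-\sqrt B}{2\sqrt B}\,B
  \;=\; \tfrac12\big(\sqrt A-\sqrt B\big)^2 .
\]
If $B=0$, letting $\eta\to1$ gives the same value, and $A=B$ is trivial. So
$(\sqrt A-\sqrt B)^2\leq2h_t$, and applying $\sum_t\E$ proves the second
inequality of \eqref{lbnd}. With the squares expanded, the first inequality reads
$\sum_t\E\big[\sqrt{l_t^\xi l_t^\mu}\big]\leq\sqrt{L_n^\xi L_n^\mu}$, which is
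Cauchy--Schwarz. \qed

\paradot{Proof of entropy bound \eqref{hbnd}}
Keep the notation, and let $d_t:=\sum_{i:\mu_i>0}\mu_i\ln(\mu_i/\xi_i)$. We may
assume $D_n<\infty$, so that $\xi_i>0$ whenever $\mu_i>0$, on every history of
positive $\mu$-probability. The logarithms of the conditional probabilities
telescope, giving $\sum_{t=1}^n\E[d_t]=D_n+\ln\xi(\epsilon)\leq D_n$. Apply
$\ln u\geq1-1/u$ to $u=\sqrt{\mu_i/\xi_i}$. As $\sum_i\xi_i\leq1=\sum_i\mu_i$,
we get $d_t\geq2-2\sum_i\sqrt{\mu_i\xi_i}\geq h_t$. Finally, $\xi\geq w_\mu\mu$
gives $D_n\leq\ln w_\mu^{-1}$. \qed

\paradot{Proof of by-product \eqref{kbnd}}
This time apply $\ln u\geq1-1/u$ to $u=\mu_i/(\xi_ir_i)$. As
$\sum_i\xi_ir_i\leq\sum_i\xi_i\leq1$, we get $d_t\geq\sum_i\mu_i\ln r_i$.
From $r_i\geq(1+\eta a_i)(1-\eta b_i)$ and concavity,
$\ln r_i\geq a_i\ln(1+\eta)+b_i\ln(1-\eta)$. Applying $\sum_t\E$ gives
\[
  D_n \;\geq\; L_n^\xi\ln(1+\eta)+L_n^\mu\ln(1-\eta).
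\]
Let $R:=L_n^\xi-L_n^\mu$ and $T:=L_n^\xi+L_n^\mu$, and assume $R>0$, the other
case being trivial. Let $\eta\to R/T$. The right side tends to $\frac T2g(R/T)$,
where $g(s):=(1+s)\ln(1+s)+(1-s)\ln(1-s)$ and $0\ln0:=0$. Since $g(0)=g'(0)=0$
and $g''\geq2$, we have $g(s)\geq s^2$ on $[0,1]$. Hence
$R^2\leq2D_nT=2D_n(R+2L_n^\mu)$, and solving for $R$ gives \eqref{kbnd}. \qed

\paradot{Proof of the upper bound in \eqref{iMbnd}}
Define
\[
  P(n) \;:=\; \sum_{z\in\X^{n-1}}\sum_{i\neq j}M(zi)M(zj)
  \qquad\mbox{and}\qquad
  S(n) \;:=\; \sum_{z\in\X^n}M(z)^2 .
\]
Then $P(n)+S(n)=\sum_{z\in\X^{n-1}}\big(\sum_iM(zi)\big)^2\leq S(n-1)$, so
$\sum_{n\geq1}P(n)\leq S(0)=1$. As a finite sum of products of values of $M$,
the function $P$ is lower semi-computable. The coding theorem gives
$P(n)\leqm2^{-K(n)}$. Using $M(x_{<n})\geq M(x_{1:n})\geq2^{-\Km(x_{1:n})}$,
\[
  M(\bar x_n|x_{<n})
  \;=\; \frac{M(x_{<n}\bar x_n)\,M(x_{1:n})}{M(x_{<n})\,M(x_{1:n})}
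  \;\leq\; \frac{P(n)}{M(x_{1:n})^2}
  \;\leqm\; \frac{2^{-K(n)}}{M(x_{1:n})^2}
  \;\leq\; 2^{2\Km(x_{1:n})-K(n)} .
\]
\qed

\paradot{Proof of the lower bound in \eqref{iMbnd}}
This is the argument of \cite{Hut07}. An input prefix $q$ of length $K(n)+O(1)$
can instruct $U$ to compute $n$, simulate $U$ on the remaining input until $n-1$
symbols have been printed, and then print $\bar x_n$. Random input begins with
$q$ with probability $2^{-|q|}$. Independently, the simulation prints $x_{<n}$
with probability $M(x_{<n})$. Thus $M(x_{<n}\bar x_n)\geq2^{-|q|}M(x_{<n})$.
\qed

\end{document}
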